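# A short proof of the error estimate for the Pure Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

The $m^{-1/6}$ estimate of DeVore and Temlyakov for the Pure Greedy Algorithm is proved by a single induction on the reciprocal of the squared error. The proof applies to every dictionary, needs no auxiliary sequence and no lemma on recurrences, and gives a smaller constant. A short derivation of Sil'nichenko's sharp exponent is also included.

## 1. Introduction

A natural way to approximate a function from a redundant set is to subtract its best one-term approximation and then repeat this step on what is left. The procedure is called the Pure Greedy Algorithm, or matching pursuit in signal processing [4]. The basic estimate for its rate of convergence is due to DeVore and Temlyakov [1]. The purpose of this note is to give a simpler proof of that estimate.

### 1.1. *Dictionaries and the greedy algorithm*

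Let $H$ be a real Hilbert space. By a *dictionary* we mean a set $\mathcal D\subset H$ of unit vectors with $\mathcal D=-\mathcal D$. The class $\mathcal A_1(\mathcal D,M)$ is the closure in $H$ of the finite sums $\sum_j\alpha_jw_j$ with $w_j\in\mathcal D$ and $\sum_j|\alpha_j|\le M$. The union of these classes is $\mathcal A_1(\mathcal D)$, and $|f|_{\mathcal A_1(\mathcal D)}$ is the least $M$ for which $f\in\mathcal A_1(\mathcal D,M)$.

If $h\in\mathcal A_1(\mathcal D,M)$, then $\|h\|\le M$ and

$$\langle u,h\rangle\le M\sup_{g\in\mathcal D}\langle u,g\rangle,\qquad u\in H,\tag{1.1}$$

$$h-cg\in\mathcal A_1(\mathcal D,M+c),\qquad g\in\mathcal D,\ c\ge0.\tag{1.2}$$

These facts are immediate for the finite sums above, and they pass to limits.

**Pure Greedy Algorithm**

Start with $f_0:=f$. For $k=0,1,\dots$, take any $g_k\in\mathcal D$ at which $\langle f_k,g\rangle$ is largest, and put

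$$c_k:=\langle f_k,g_k\rangle\ge 0,\qquad f_{k+1}:=f_k-c_kg_k.$$

The approximant after $m$ steps is $G_m(f):=f-f_m$.

As in [1], the existence of the $g_k$ is assumed. Since $\|g_k\|=1$, we have

$$\|f_k\|^2-\|f_{k+1}\|^2=c_k^2.\tag{1.3}$$

### 1.2. *Rates of approximation*

Theorem 3.6 of [1] states that $\|f-G_m(f)\|\le|f|_{\mathcal A_1(\mathcal D)}\,m^{-1/6}$. In section 2, we shall prove the following slightly stronger form of it.

**Theorem 1.1**

For every dictionary $\mathcal D$ and every $f\in\mathcal A_1(\mathcal D)$,

$$\|f-G_m(f)\|\le|f|_{\mathcal A_1(\mathcal D)}\,(1+3m)^{-1/6},\qquad m=0,1,\dots.\tag{1.4}$$

For comparison, we recall the argument of [1], with $|f|_{\mathcal A_1(\mathcal D)}=1$. It follows the two coupled sequences $a_m:=\|f_m\|^2$ and $b_m:=1+c_0+\dots+c_{m-1}$, and proves two estimates by separate inductions:

$$a_mb_m\le1,\qquad a_mb_m^{-2}\le m^{-1}.\tag{1.5}$$

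The second requires a lemma on quadratic recurrences. The theorem is then obtained by eliminating $b_m$. The later proofs known to us, including those for weak greedy algorithms, have the same structure; see [7, 8, 9] and the recent paper [6].

Our proof uses only the assertion that $f_k\in\mathcal A_1(\mathcal D,\|f_k\|^{-2})$. This assertion is implicit in [1], since it follows from the first estimate in (1.5). The device of taking reciprocals also appears there, in the proof of lemma 3.4. Our observation is that the assertion can serve as its own induction hypothesis, and that the one inequality which carries the induction forward already gives the rate. The sequence $(b_m)$, the second estimate in (1.5), the recurrence lemma and the elimination are then all unnecessary.

The exponent $1/6$ was raised to $11/62$ by Konyagin and Temlyakov [3] and to $0.182\ldots$ by Sil'nichenko [5]. Klusowski and Siegel [2] showed that no larger exponent is possible. In section 3, which is not needed for theorem 1.1, we give a short derivation of this last upper estimate.

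## 2. Proof of theorem 1.1

By scaling, we may suppose that $|f|_{\mathcal A_1(\mathcal D)}=1$. We may also suppose that $f_m\ne0$. The numbers $x_k:=\|f_k\|^{-2}$ then satisfy $1\le x_0\le\dots\le x_m<\infty$. We show by induction that

$$f_k\in\mathcal A_1(\mathcal D,x_k),\qquad k=0,\dots,m.\tag{2.1}$$

This holds for $k=0$ because $x_0\ge1$. If it holds for some $k<m$, then (1.1) with $u=h=f_k$ gives $1/x_k\le x_kc_k$, that is, $c_kx_k^2\ge1$. Hence, by (1.3),

$$x_{k+1}-x_k=c_k^2\,x_kx_{k+1}\ \ge\ c_k\ \ge\ x_k^{-2}.\tag{2.2}$$

The first inequality in (2.2), together with (1.2), gives $f_{k+1}\in\mathcal A_1(\mathcal D,x_{k+1})$ and completes the induction. From (2.2) we also have

$$x_{k+1}^3\ge(x_k+x_k^{-2})^3\ge x_k^3+3.$$

Thus $\|f_m\|^{-6}=x_m^3\ge1+3m$, which is (1.4). □

**Remark**

Maximizers are not essential. Let $0<t\le1$, and require only that $c_k=\langle f_k,g_k\rangle\ge t\sup_{g\in\mathcal D}\langle f_k,g\rangle$. We now put $x_k:=\|f_k\|^{-2/t}$. Then (2.1) gives $c_kx_k^{1+t}\ge t$, and the convexity of $a\mapsto a^{-1/t}$ replaces (2.2) by

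$$x_{k+1}-x_k\ge t^{-1}c_k^2x_k^{1+t}\ge c_k\ge t\,x_k^{-1-t}.$$

The induction closes as before, and $x_{k+1}^{2+t}\ge x_k^{2+t}+t(2+t)$. Therefore

$$\|f_m\|\le|f|_{\mathcal A_1(\mathcal D)}\bigl(1+t(2+t)m\bigr)^{-t/(4+2t)}.$$

This is Temlyakov's estimate [7] for the Weak Greedy Algorithm with constant parameter $t$, with $t(2+t)$ in place of $t^2$.

**Remark**

In the Orthogonal Greedy Algorithm, $f-f_k$ is taken to be the orthogonal projection of $f$ onto the span of $g_0,\dots,g_{k-1}$. Then (1.3) holds with "$\ge$". For $|f|_{\mathcal A_1(\mathcal D)}=1$ and $x_k:=\|f_k\|^{-2}$, we have $1/x_k=\langle f_k,f\rangle\le c_k$, so that $x_{k+1}-x_k\ge c_k^2x_kx_{k+1}\ge1$. This gives $\|f_m\|\le(1+m)^{-1/2}$. It is the proof of theorem 3.7 of [1] in the present notation.

## 3. An upper estimate with the sharp exponent

We return to the Pure Greedy Algorithm. Let $\gamma=1.152\ldots$ be the root of Sil'nichenko's equation (see [2, 5])

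$$(1+\gamma)^{1/(2+\gamma)}\Bigl(1+\frac1{1+\gamma}\Bigr)=1+\frac1\gamma,$$

and put $\lambda:=(1+\gamma)^{1/(2+\gamma)}=1.275\ldots$. Since $\lambda^{-1-\gamma}=\lambda/(1+\gamma)$, we have

$$\gamma\lambda^{-1-\gamma}+\gamma(\lambda-1)=1,\qquad \gamma/\lambda<11/12.\tag{3.1}$$

The exponent obtained below is Sil'nichenko's, and we credit the idea of comparing residuals at two different steps to [3, 5]. Our contribution in this section is at most the way the comparison is carried out. We use the sum of the coefficients as a continuous time variable, which makes the comparison a linear inequality that can be integrated.

Let $|f|_{\mathcal A_1(\mathcal D)}=1$ and $b_k:=1+c_0+\dots+c_{k-1}$. For $s\ge1$, we define $c(s):=c_k$ if $b_k\le s<b_{k+1}$, and $c(s):=0$ if $s\ge\sup_kb_k$. We also define

$$a(s):=\int_s^\infty c(r)\,dr.$$

Theorem 1.1 shows that $f_k\to0$. Hence, by (1.3), $a(b_k)=\sum_{j\ge k}c_j^2=\|f_k\|^2$.

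**Lemma 3.1**

For $1\le s\le r$, we have

$$a(s)\le s\,c(r)+(r-s)\,c(s).\tag{3.2}$$

*Proof*

If $s\ge\sup_kb_k$, both sides vanish, so let $b_k\le s<b_{k+1}$. For $l\ge k$, we have $f_k\in\mathcal A_1(\mathcal D,b_k)$ and $f_k-f_l\in\mathcal A_1(\mathcal D,b_l-b_k)$. Thus (1.1) gives

$$\|f_k\|^2=\langle f_l,f_k\rangle+\langle f_k,f_k-f_l\rangle\le c_lb_k+c_k(b_l-b_k).\tag{3.3}$$

Subtracting $c_k(s-b_k)$ from both sides, we find that

$$a(s)\le s\,c_l+(r-s)\,c(s)\qquad\text{whenever } l\ge k \text{ and } b_l\le r.$$

If $b_l\le r<b_{l+1}$ for some $l$, this is (3.2). Otherwise $b_l\le r$ for all $l$, and we let $l\to\infty$, using $c_l\to0$. □

**Theorem 3.2**

Let $\theta:=\gamma/(2+\gamma)$, so that $\theta/2=0.182\ldots$. For every dictionary $\mathcal D$, every $f\in\mathcal A_1(\mathcal D)$ and every $m\ge1$,

$$\|f-G_m(f)\|\le3\,\|f\|^{1-\theta}\,|f|_{\mathcal A_1(\mathcal D)}^{\theta}\,m^{-\theta/2}\le 3\,|f|_{\mathcal A_1(\mathcal D)}\,m^{-\theta/2}.\tag{3.4}$$

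*Proof*

We again take $|f|_{\mathcal A_1(\mathcal D)}=1$. For $T\ge1$, let $I(T):=\int_1^Ts^\gamma c(s)\,ds$, and note that

$$I(\lambda T)\le I(T)+(\lambda T)^\gamma a(T).$$

We put $r=\lambda s$ in (3.2), multiply by $\gamma s^{\gamma-1}$ and integrate over $[1,T]$. Integrating by parts on the left and using (3.1) on the right, we obtain

$$\begin{aligned}
T^\gamma a(T)-\|f\|^2+I(T)&\le\gamma\lambda^{-1-\gamma}I(\lambda T)+\gamma(\lambda-1)I(T)\\
&\le I(T)+\tfrac{11}{12}\,T^\gamma a(T).
\end{aligned}$$

With $T=b_m$, this gives $b_m^\gamma\|f_m\|^2\le12\|f\|^2$. On the other hand, (3.3) with $l=k$ gives

$$m\|f_m\|^2\le\sum_{k<m}\|f_k\|^2\le\sum_{k<m}c_kb_k\le b_m^2.$$

Hence $m^{\gamma/2}\|f_m\|^{2+\gamma}\le12\|f\|^2$. Since $12^{1/(2+\gamma)}<3$ and $\|f\|\le1$, we arrive at (3.4). □

Estimates involving both norms of $f$, as in (3.4), were studied by Temlyakov [9], who obtained them for $\theta\le1/3$ with constant one.
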